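\documentclass[12pt]{amsart}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defin}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sums}{\mathcal{S}}

\begin{document}

\begin{center}
{\LARGE\bf On the nonzero eigenvalues of\\[2mm] tree incidence matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 1cm
\centerline{\bf Abstract}
\textit{Bauer and Golinelli found a closed form for the generating
function of the multiplicity of the eigenvalue $0$ in labeled trees. We
prove two obstructions to extending it. First, let a second variable
record the number of leaves, or the size of a color class. There is
still a closed form at $0$, but at every other tree eigenvalue the
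generating function satisfies no algebraic partial differential
equation. Second, keep one variable and count the eigenvalues above a
threshold $\lambda$, which for $\lambda=0$ amounts to counting the
kernel. This generating function satisfies no algebraic differential
equation if $\lambda=\sqrt a$ with $a\geq30$ an integer, and the same is
true for a set of tree eigenvalues that is dense in $(0,\infty)$.}

\section{Introduction.}

Let $T$ be one of the $n^{n-2}$ labeled trees on $n=|T|$ vertices. We
write $Z_\lambda(T)$ for the multiplicity of the real number $\lambda$
in the spectrum of its incidence (or adjacency) matrix, and
$N_\lambda(T)$ for the number of eigenvalues larger than $\lambda$. We
call $\lambda$ a \textit{tree eigenvalue} if $Z_\lambda(T)>0$ for some
$T$. Salez \cite{salez1} proved that these numbers are exactly the
totally real algebraic integers.

For $\lambda=0$, Bauer and Golinelli \cite{bg} obtained the identity
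\begin{equation}\label{eq:bg}
\sum_T Z_0(T)\frac{x^{|T|}}{|T|!}=v^2+2v-ve^v,
\qquad x=v\exp(v-ve^v).
\end{equation}
We ask whether anything similar holds at other points of the spectrum.
A formula built from finitely many algebraic operations, exponentials,
integrations and inverse functions leads to an algebraic differential
equation\footnote{This term and the others used below are defined in
Section \ref{sec:defs}.}, so these equations are what we shall rule out.

We study three series. The first two refine (\ref{eq:bg}):
\begin{align*}
F_\lambda(x,y)&=\sum_T Z_\lambda(T)\,
\frac{x^{\mathrm{inner}(T)}y^{\mathrm{leaves}(T)}}{|T|!},\\
B_\lambda(x,y)&=\sum_{T\ \mathrm{bicolored}} Z_\lambda(T)\,
\frac{x^{\mathrm{black}(T)}y^{\mathrm{white}(T)}}{|T|!}.
\end{align*}
The coefficient of $x^my^n/m!n!$ in $B_\lambda$ is the total
multiplicity of $\lambda$ in the spanning trees of the complete
bipartite graph $K_{m,n}$. The third series is
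$$H_\lambda(x)=\sum_T N_\lambda(T)\frac{x^{|T|}}{|T|!}.$$
The spectrum of a tree is symmetric about $0$, so $2N_0(T)=|T|-Z_0(T)$,
and (\ref{eq:bg}) gives $H_0$ in closed form.

Our results are the following.

\begin{theo}\label{theo:two}
i) The eigenvalue $0$: as formal power series,
$$F_0(x,y)=v^2+2v+(w-v-1)ve^w$$
if $x=v\exp(v-ve^w)$ and $y=x+w-v$, and
$$B_0(x,y)=2(v+w+vw)-ve^w-we^v$$
if $x=v\exp(w-we^v)$ and $y=w\exp(v-ve^w)$.

ii) The other eigenvalues: if $\lambda\neq0$ is a tree eigenvalue,
neither $F_\lambda$ nor $B_\lambda$ satisfies any algebraic partial
differential equation.
\end{theo}

\begin{cor}\label{cor}
Let $\lambda\neq0$ be a tree eigenvalue and $\theta$ a transcendental
number. Neither $F_\lambda(x,\theta x)$ nor $B_\lambda(x,\theta x)$
satisfies an algebraic differential equation in $x$.
\end{cor}

\begin{theo}\label{theo:one}
The series $H_\lambda$ satisfies no algebraic differential equation

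i) if $\lambda\geq\sqrt{30}$ is a tree eigenvalue with no algebraic
conjugate in $[-2,2]$, for instance an integer $\lambda\geq6$;

ii) if $\lambda=(\sqrt2-1)^j$ with $j\geq4$ an integer;

iii) for a set of $\lambda\in\mathbb{Z}[\sqrt2]$ that is dense in
$(0,\infty)$.
\end{theo}

\begin{rem}
Explicit formulas at $0$ are now known for other models, among them
unimodular Galton--Watson trees \cite{bls} and recursive trees
\cite{dw}. Golinelli \cite{gol} estimated the other delta peaks of the
spectrum numerically, and reported that he had no formula for them.
Salez \cite{salez2} expressed their heights through the so-called prime
trees. He observed that there are infinitely many of these when
$\lambda\neq0$, and for this reason thought a general explicit formula
unlikely. An infinite family may well have an elementary generating
function, however, and we know of no earlier impossibility theorem.
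Remark \ref{rem:ugw} restates Theorem \ref{theo:two} in his setting.
\end{rem}

\begin{rem}
We do not settle the case $\theta=1$ of Corollary \ref{cor}, and Theorem
\ref{theo:one} does not cover every threshold: $\lambda=1$ remains open.
Only countably many series with rational coefficients satisfy an
algebraic differential equation, so the conclusion of Theorem
\ref{theo:one} holds for all but countably many real $\lambda$. That
argument gives no example, and says nothing about tree eigenvalues.
\end{rem}

Part \textit{i)} of Theorem \ref{theo:two} is a routine variation on
\cite{bg}. Part \textit{ii)} rests on a construction: the prime trees
with $m$ inner vertices are finite in number, but their size can be
doubly exponential in $m$, and no differential equation allows such
growth. Theorem \ref{theo:one} comes from comparing the denominators in
$H_\lambda$ with those that a differential equation can create. The
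constructions are illustrated in appendix \ref{app}.

\section{Definitions.}\label{sec:defs}

By the symmetry of the spectrum we may assume $\lambda\geq0$. All
generating functions are exponential: a labeled object on $n$ vertices
contributes its weight divided by $n!$.

\begin{defin}
The \textit{incidence matrix} $A(T)$ has entry $1$ for a pair of
adjacent vertices and $0$ for any other pair. Its characteristic
polynomial is $\phi_T$. A vertex of degree $1$ is a \textit{leaf}, and
any other vertex is \textit{inner}. In a \textit{bicolored} tree each
vertex is black or white, and adjacent vertices differ in color.
\end{defin}

\begin{defin}
A formal power series in one or two variables satisfies an
\textit{algebraic differential equation} if its derivatives of all
orders $\geq0$ are algebraically dependent over the field of complex
rational functions. It is equivalent to use $x\partial_x$ and
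$y\partial_y$ in place of $\partial_x$ and $\partial_y$.
\end{defin}

\begin{defin}
Let $T$ be a rooted tree. Deleting the root leaves rooted trees
$T_1,\dots,T_d$, its \textit{branches}. The \textit{value}
$X(T)\in\mathbb{R}\cup\{\infty\}$ is $0$ if some branch has value
$\infty$. Otherwise it is
$$X(T)=\frac1{\lambda-X(T_1)-\dots-X(T_d)},\qquad\text{with }1/0=\infty.$$
\end{defin}

\begin{rem}
The diagonal entry of $(z-A(T))^{-1}$ at the root is
$G_T=\phi_{T_1}\cdots\phi_{T_d}/\phi_T$, and it obeys the classical
recursion $1/G_T=z-\sum_iG_{T_i}$. The poles of each $G_{T_i}$ are
simple with positive residues, so they do not cancel in the sum. Hence
$X(T)=G_T(\lambda)$, and the zeros and poles of $G_T$ are simple.
Reading off the order of $G_T$ at $\lambda$ gives
\begin{equation}\label{eq:toll}
Z_\lambda(T)=\sum_iZ_\lambda(T_i)
+\mathbf 1_{X(T)=\infty}-\mathbf 1_{X(T)=0}.
\end{equation}
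\end{rem}

\begin{defin}
The value of a vertex is that of the subtree formed by this vertex and
its descendants. A rooted tree is \textit{regular} if all its vertices
have finite nonzero values. A \textit{regular forest} $\Phi$ is a
finite, possibly empty, family of regular trees, and its \textit{sum} is
the sum of their values. We write $[\Phi]$ for the rooted tree whose
branches are the trees of $\Phi$. If the sum is $s\neq\lambda$, then
$[\Phi]$ is regular, with value $1/(\lambda-s)$. If the sum is
$\lambda$, we call $[\Phi]$ \textit{prime}.
\end{defin}

\begin{rem}\label{rem:salez}
A prime tree has an eigenvector $\psi$ for $\lambda$ that vanishes
nowhere: put $\psi=1$ at the root, and multiply by the value of the
child when passing from a vertex to a child. These are rooted versions
of the prime trees of \cite{salez2}. For $\lambda=0$ the only one is the
single vertex.

If $\lambda\neq0$ is a totally real algebraic integer, Salez
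\cite[equation (5)]{salez1} proved that the set of sums of regular
forests is
$$\Sums=\lambda K,\qquad K=\Q(\lambda^2).$$
(His set $\mathcal F$ is $\Sums/\lambda$.) We then fix a regular forest
$\Lambda$ with sum $\lambda$. If $\Phi$ is a regular forest with sum
$s\neq0$, the tree $[\Phi\cup\Lambda]$ is regular, with value $-1/s$.
\end{rem}

\begin{defin}
We let $P(v,w)$ be the generating function of prime trees, with weight
$w$ for childless vertices and $v$ for the others. We let
$\widetilde P(v,w)$ be that of bicolored prime trees with a white root,
with weight $w$ for white vertices and $v$ for black ones.
\end{defin}

\section{Five preparatory lemmas.}

We begin by relating $F_\lambda$ and $B_\lambda$ to prime trees.

\begin{lem}\label{lem:series}
i) Define the series $t$ by $t=xe^{t+y-x}$. There is a series $p$
without constant term such that, with
$$q=t(1-e^{-p}),\qquad v=xe^q,\qquad w=v+y-x,$$
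one has $p=P(v,w)$ and
\begin{equation}\label{eq:F}
(1-t)\bigl(x(\partial_x+\partial_y)F_\lambda
+(y-x)\mathbf 1_{\lambda=0}\bigr)=p-q.
\end{equation}

ii) Define $t_1,t_2$ by $t_1=xe^{t_2}$, $t_2=ye^{t_1}$. There are series
$p_1,p_2$ without constant term such that, with
$$q_1=t_1(1-e^{-p_2}),\quad q_2=t_2(1-e^{-p_1}),\quad
v=xe^{q_2},\quad w=ye^{q_1},$$
one has $p_1=\widetilde P(w,v)$, $p_2=\widetilde P(v,w)$ and
\begin{equation}\label{eq:B}
(x\partial_x-t_1y\partial_y)B_\lambda=p_1-q_1,\qquad
(y\partial_y-t_2x\partial_x)B_\lambda=p_2-q_2.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:series}]
\textit{i)} In a rooted tree, give weight $y$ to childless vertices and
$x$ to the others. The generating function $R$ of all rooted trees
satisfies $R=y+x(e^R-1)$, so $xe^R=t$ and $R=t+y-x$. Let $p$ count the
trees of value $\infty$. The trees of value $0$ are those with a branch
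of value $\infty$, so they are counted by $xe^R-xe^{R-p}=q$.

Take a tree of value $\infty$, and delete every vertex of value $0$
together with its descendants. The remaining vertices keep their values.
Only the root can have value $\infty$, because the parent of such a
vertex has value $0$. So what remains is prime. Conversely, trees of
value $0$ may be attached freely to the vertices of a prime tree. This
replaces the weight $x$ by $xe^q=v$ and the weight $y$ by
$y+x(e^q-1)=w$. Hence $p=P(v,w)$.

Let $\dot F$ count rooted trees with the extra factor $Z_\lambda(T)$.
Summing (\ref{eq:toll}) gives $\dot F=xe^R\dot F+p-q$. Choosing a root
in a tree with at least two vertices gives that vertex the weight $x$
and leaves the other weights unchanged. This is the action of
$x(\partial_x+\partial_y)$. The tree with one vertex has weight $x$ in
$F_\lambda$ and $y$ in $\dot F$, and it contributes only if $\lambda=0$.
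This proves (\ref{eq:F}).

\textit{ii)} Now use the weights $x$ for black and $y$ for white, and
let the indices $1$ and $2$ stand for a black and a white root. Then
$t_i$ counts all rooted trees. If $p_i$ counts those of value $\infty$,
then $q_i$ counts those of value $0$. The same decomposition gives the
formulas for $p_1$ and $p_2$, and summing (\ref{eq:toll}) gives
(\ref{eq:B}).
\end{proof}

The second lemma contains the construction behind Theorem
\ref{theo:two}.

\begin{lem}\label{lem:prime}
Let $\lambda>0$ be a tree eigenvalue. In each of $P$ and $\widetilde P$,
the coefficient of $v^m$ is a polynomial in $w$. For some
$\varepsilon>0$ and infinitely many $m$, its degree is at least
$2^{2^{\varepsilon m}}$.
\end{lem}

\begin{rem}
Both assertions have analogues for arithmetical structures on graphs.
There, finiteness is due to Lorenzini \cite{lor}. For the use of
Dickson's lemma, and for the link between stars and Egyptian fractions,
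see \cite{cv}.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:prime}]
Fix a tree $C$. For a vector $k$ of nonnegative integers indexed by its
vertices, let $C_k$ be obtained by attaching $k_u$ leaves to each vertex
$u$. Call $k$ \textit{good} if $C_k$ has a nowhere vanishing eigenvector
for $\lambda$. The restriction $\psi$ of this vector to $C$ is then in
the kernel of
$$M_k=A(C)-\lambda+\lambda^{-1}\mathrm{diag}(k).$$
Let $E$ be spanned by the eigenvectors of $M_k$ with positive
eigenvalues, and let $k'\geq k$ coordinatewise, with $k'\neq k$. On
$E\oplus\mathbb R\psi$, the quadratic form of $M_k$ is nonnegative and
vanishes only on $\mathbb R\psi$. That of $M_{k'}-M_k$ is nonnegative,
and positive at $\psi$. So $M_{k'}$ has more positive eigenvalues than
$M_k$. It follows that there is no infinite increasing chain of good
vectors. By Dickson's lemma every infinite subset of $\mathbb N^{|C|}$
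contains such a chain, so the good vectors are finite in number.

If a prime tree contributes to the coefficient of $v^m$ in $P$, deleting
its childless vertices leaves a tree $C$ on $m$ vertices. For
$\widetilde P$, deleting the white leaves gives a tree with $m$ black
and at most $m-1$ white vertices. In both cases there are finitely many
choices for $C$, which proves the first assertion.

Now take Sylvester's sequence $a_1=2$, $a_{i+1}=a_i^2-a_i+1$. By
induction, for $j\geq2$,
$$\frac1{a_1}+\dots+\frac1{a_{j-1}}+\frac1{a_j-1}=1,
\qquad a_j-1\geq2^{2^{j-2}}.$$
Let $S_k$ be the rooted tree whose branches are the trees of $\Lambda$
and $k\geq1$ extra single vertices. It is regular, with value
$-\lambda/k$. The forest
$$\Phi_j=\Lambda\cup\Lambda\cup
\{S_{a_1},\dots,S_{a_{j-1}},S_{a_j-1}\},$$
which contains two copies of $\Lambda$, has sum $2\lambda-\lambda$. So
$[\Phi_j]$ is prime. It has at least $2^{2^{j-2}}$ extra vertices. They
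are childless, and they have the color of the root. The number of other
vertices is $O(j)$. All weights are positive, so no cancellation occurs,
and the second assertion follows.
\end{proof}

Next we need two constraints on solutions of partial differential
equations.

\begin{lem}\label{lem:pde}
Let $f\in\C[[x,y]]$ satisfy an algebraic differential equation.

i) The field generated by $x$, $y$ and the derivatives of $f$ of order
at most $r$ has transcendence degree $O(r)$ over $\C$.

ii) If $f=\sum_mf_m(y)x^m$ and every $f_m$ is a polynomial, then
$\deg f_m$ grows at most exponentially in $m$.
\end{lem}

\begin{rem}
Part \textit{i)} is standard differential algebra \cite{kol}. Part
\textit{ii)} adapts to two variables the recursion that Hurwitz
\cite{hur} found for power series solutions of ordinary equations.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:pde}]
\textit{i)} Order the indices $\alpha\in\mathbb N^2$ by total degree,
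and then lexicographically. This order is compatible with addition. Some
$\partial^\alpha f$ is algebraic over the field generated by $x$, $y$
and the earlier derivatives. Differentiating its minimal equation
repeatedly shows that every $\partial^{\alpha+\beta}f$ has the same
property. Only $O(r)$ indices of degree at most $r$ are not of the form
$\alpha+\beta$.

\textit{ii)} Write the equation as $Q[f]=0$, where $Q$ is a nonzero
polynomial in $x$, $y$ and unknowns $Y_{ij}$ standing for
$(x\partial_x)^i(y\partial_y)^jf$. Choose $Q$ of least total degree $d$
in the unknowns. Then the series
$Q_{ij}=(\partial Q/\partial Y_{ij})[f]\in\C[y][[x]]$ are not all zero.
Let $x^k$ be the lowest power of $x$ occurring in them, and let
$c_{ij}(y)$ be its coefficient in $Q_{ij}$.

Let $m>k$ and $f^{<m}=\sum_{n<m}f_nx^n$. Taylor's formula gives
$$Q[f^{<m}]=-\sum_{i,j}Q_{ij}\,(x\partial_x)^i(y\partial_y)^j(f-f^{<m})
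+O(x^{2m}).$$
The coefficient of $x^{m+k}$ in this identity reads
\begin{equation}\label{eq:rec}
\sum_{i,j}c_{ij}(y)\,m^i(y\partial_y)^jf_m=-[x^{m+k}]\,Q[f^{<m}].
\end{equation}
Put $\Delta_m=\max(0,\deg f_0,\dots,\deg f_m)$. The right-hand side has
degree at most $d\Delta_{m-1}+O(1)$. Let $b$ be the largest degree of
the $c_{ij}$, and consider the nonzero polynomial
$$\chi(m,n)=\sum_{i,j}\bigl([y^b]c_{ij}\bigr)m^in^j.$$
Suppose that $f_m\neq0$ has degree $n$. If $\chi(m,n)\neq0$, the
left-hand side of (\ref{eq:rec}) has degree $n+b$, so
$n\leq d\Delta_{m-1}+O(1)$. Otherwise $n$ is a root of $\chi(m,\cdot)$.
For large $m$ the leading coefficient of this polynomial is bounded away
from $0$ and the others grow at most polynomially, so $n\leq m^{O(1)}$.
In both cases $\Delta_m\leq d\Delta_{m-1}+m^{O(1)}$, which gives the
claim.
\end{proof}

The last two lemmas are for Theorem \ref{theo:one}. The first of them
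constructs regular trees whose value is very small for their size.

\begin{lem}\label{lem:small}
Let $\lambda>0$ be a tree eigenvalue, and let $\Phi_0$ be a regular
forest with $g-1\geq0$ vertices and sum $\lambda-\tau$. Assume that
$\tau^2\geq27^g+3$ and that every conjugate of $\tau^2$ exceeds $4$.
Then there are a number $\gamma>3$ and arbitrarily large regular trees
$T$ such that $0<X(T)<\gamma^{-|T|}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:small}]
Call a M\"obius map $f$ \textit{cheap} if every regular forest whose sum
$s$ avoids a certain finite set can be turned into a regular forest of
sum $f(s)$ by adding a bounded number of vertices. Compositions of cheap
maps are cheap. By Remark \ref{rem:salez}, the map $J(s)=-1/s$ and the
translations by elements of $\Sums$ are cheap. For
$b\in\Sums\setminus\{0\}$ we have $1/b\in\Sums$ and
$$J\bigl(J\bigl(J(s+1/b)+b\bigr)+1/b\bigr)=b^2s,$$
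so multiplication by $b^2$ is cheap too.

Let $\xi$ be the root of $\rho(s)=s^2-\tau s+1$ with $|\xi|<1$. Then
$\xi^{-2}=\tau^2-2-\xi^2>27^g$. The map $h(s)=1/(\tau-s)$ fixes $\xi$,
and $h'(\xi)=\xi^2$. Fix $\eta$ with $\xi^2<\eta<27^{-g}$. As $\Sums$ is
dense, we can choose $s_0\in\Sums$ slightly above $\xi$, so that
$0<h'\leq\eta$ on $[\xi,s_0]$. The sequence $s_{L+1}=h(s_L)$ decreases
strictly to $\xi$, and $s_L-\xi=O(\eta^L)$. The operation
$\Phi\mapsto[\Phi\cup\Phi_0]$ applies $h$ to the sum and adds $g$
vertices. So $s_L$ is the sum of a regular forest on $gL+O(1)$ vertices.

We claim that there is a function $f$, equal to a sum of at most three
cheap maps, which is analytic and strictly increasing near $\xi$ and
satisfies $f(\xi)\in\Sums$. If $\xi\in\Sums$, take $f(s)=s$. Otherwise
neither $\xi$ nor $\tau-\xi$ lies in $\Sums$, so for $\kappa\in\Sums$ we
have $\rho(\kappa)\in K\setminus\{0\}$ and
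\begin{equation}\label{eq:inv}
\frac1{\kappa-\xi}=\frac{\xi+\kappa-\tau}{\rho(\kappa)}.
\end{equation}
Consider the binary quadratic form
$$\omega(\alpha,\beta)=\lambda^2\alpha^2-\tau\lambda\alpha\beta+\beta^2$$
over $K$. Its discriminant $\lambda^2(\tau^2-4)$ is totally positive, so
$\omega$ is indefinite in every real embedding of $K$. By the
Hasse--Minkowski theorem \cite{om}, a nondegenerate form in at least
five variables over a number field has a nontrivial zero if it is
indefinite in every real embedding. Hence
$\sum_i\omega(\alpha_i,\beta_i)=0$ for a nonempty family of at most
three nonzero pairs in $K^2$.

If $\beta_i=0$, put $f_i(s)=\lambda^2(\lambda\alpha_i)^2s$. If
$\beta_i\neq0$, put
$$\kappa_i=\frac{\lambda\alpha_i}{\beta_i},\qquad
f_i(s)=\frac{\bigl(\lambda\beta_i\rho(\kappa_i)\bigr)^2}{\kappa_i-s}.$$
Each $f_i$ is cheap, and is analytic and strictly increasing near $\xi$.
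In both cases
$$f_i(\xi)\in\lambda^2\omega(\alpha_i,\beta_i)\,\xi+\Sums.$$
In the second case this follows from (\ref{eq:inv}) and
$\beta_i^2\rho(\kappa_i)=\omega(\alpha_i,\beta_i)$. So $f=\sum_if_i$
proves the claim.

For large $L$, the number $\varepsilon_L=f(s_L)-f(\xi)$ is positive and
$O(\eta^L)$. It is the sum of a regular forest on at most $3gL+O(1)$
vertices, since the $s_L$ are distinct and so eventually avoid any
finite set. Applying $\Phi\mapsto[\Phi\cup\Lambda]$ twice, we get a
regular tree $T_L$ of value $\varepsilon_L$ with $|T_L|\leq3gL+O(1)$.
These values are distinct, so $|T_L|\to\infty$. Finally, choose
$\gamma>3$ with $\gamma^{3g}\eta<1$. Then
$\varepsilon_L\gamma^{|T_L|}\to0$.
\end{proof}

For a rooted tree $T$, let $\nu_T(k)$ be the number of eigenvalues
larger than $\lambda$ after $k$ new leaves have been attached to the
root.

\begin{lem}\label{lem:div}
Let $\lambda>0$.

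i) The function $\nu_T$ is nondecreasing, and its limit satisfies
$\nu_T(\infty)\leq\nu_T(0)+1$. If $T$ is regular and $X(T)>0$, then
$\nu_T(k)<\nu_T(\infty)$ for all $k<\lambda/X(T)$.

ii) Let $e_c(k)$ be the number of labeled rooted trees $T$ on $c$
vertices such that $\nu_T(k)<\nu_T(\infty)$. If $H_\lambda$ satisfies an
algebraic differential equation, then for all large $c$, every prime
$\ell\geq2^c$ divides $e_c(\ell)$.
\end{lem}

\begin{rem}
The idea that a differential equation limits the primes occurring in the
denominators of a solution is due to Hurwitz \cite{hur}.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:div}]
\textit{i)} Let $\Pi$ be the projection on the root coordinate.
Eliminating the new leaves by a Schur complement shows that $\nu_T(k)$
is the number of negative eigenvalues of $\lambda-A(T)-(k/\lambda)\Pi$.
The perturbation is monotone and has rank one, which gives the first
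assertion. If $T$ is regular, then $\phi_T(\lambda)\neq0$ by
(\ref{eq:toll}), and the determinant of this matrix is
$\phi_T(\lambda)(1-kX(T)/\lambda)$. It changes sign at $k=\lambda/X(T)$,
which gives the second.

\textit{ii)} Write $H_\lambda=\sum_nh_nx^n/n!$. Let $u_c$ be the sum of
$\nu_T(\infty)$ over the labeled rooted trees on $c$ vertices, and set
$u_0=e_0(k)=0$. We first show that for every odd prime $\ell$,
\begin{equation}\label{eq:cong}
h_{\ell+c}\equiv u_c-e_c(\ell)\pmod\ell.
\end{equation}
Let $\mathbb Z/\ell$ act on the trees with $\ell+c$ vertices by rotating
the last $\ell$ labels. Modulo $\ell$, only invariant trees contribute
to $h_{\ell+c}$. If $c=0$ there are none, since all degrees would be
equal. If $c\geq1$, the $c$ fixed vertices of an invariant tree form a
subtree. One of them is adjacent to a moving vertex, hence to all $\ell$
of them, and this accounts for all the edges. So the invariant trees are
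the rooted trees on $c$ vertices with $\ell$ leaves attached to the
root. By \textit{i)}, this proves (\ref{eq:cong}).

Put $D=x\,d/dx$, and write the equation as $Q[H_\lambda]=0$, where $Q$
is a polynomial in $x$ and unknowns $Y_i$ standing for $D^iH_\lambda$.
This is a linear system with rational coefficients for the coefficients
of $Q$, so we may take them to be integers. Choose such a $Q$ of least
degree in the unknowns. Then the linear operator
$$\mathcal L=\sum_i\frac{\partial Q}{\partial Y_i}[H_\lambda]\,D^i$$
is nonzero.

For two series, write $f\equiv\tilde f$ if their coefficients of
$x^0,\dots,x^{\ell-1}$ have denominators prime to $\ell$ and agree
modulo $\ell$. Split $H_\lambda=H^-+x^\ell H^+/\ell!$, where $H^-$ is a
polynomial of degree less than $\ell$. By (\ref{eq:cong}),
$$H^+=\sum_{c\geq0}\frac{h_{\ell+c}\,x^c}{(\ell+1)\cdots(\ell+c)}
\equiv U-E_\ell,$$
where $U=\sum_cu_cx^c/c!$ and $E_\ell=\sum_ce_c(\ell)x^c/c!$. Taylor's
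formula gives
$$0=\ell!\,Q[H^-]+x^\ell\sum_i\frac{\partial Q}{\partial Y_i}[H^-]\,
(D+\ell)^iH^++O(x^{2\ell}).$$
All denominators in $Q[H^-]$ are prime to $\ell$, so the first term
vanishes modulo $\ell$. Therefore $\mathcal L(U-E_\ell)\equiv0$.

For fixed $c$ we have $e_c(\ell)=0$ once $\ell$ is large. So the
numerator of each coefficient of $\mathcal LU$ is divisible by all large
primes, and $\mathcal LU=0$. We conclude that $\mathcal LE_\ell\equiv0$
for every odd prime $\ell$.

Write $\mathcal L=x^k(\chi(D)+O(x))$, with $\chi$ a nonzero polynomial
over $\Q$, and let $c_0$ exceed all integer roots of $\chi$. Let $c$ be
large and $\ell\geq2^c$. Then $\ell>c+k$, we have $e_j(\ell)=0$ for
$j<c_0$, and $\chi(j)$ is invertible modulo $\ell$ for $c_0\leq j\leq c$.
For $j\leq c$, the coefficient of $x^{j+k}$ in $\mathcal LE_\ell$ is
$\chi(j)e_j(\ell)/j!$ plus a combination of the $e_i(\ell)$ with $i<j$,
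all denominators being prime to $\ell$. Induction on $j$ shows that
$\ell$ divides $e_j(\ell)$ for all $j\leq c$.
\end{proof}

\section{Main proofs.}

It remains to put the lemmas together.

\begin{proof}[Proof of Theorem \ref{theo:two}]
\textit{i)} For $\lambda=0$ we have $P=\widetilde P=w$. In the notation
of Lemma \ref{lem:series}\,\textit{i)}, put $\delta=y-x$ and
$u=te^{-p}$. Then $p=w=v+\delta$ and
$$v=xe^{t-u}=te^{-\delta-u}=ue^{v-u}.$$
So $ve^{-v}=ue^{-u}$, which forces $u=v$. This gives $t=ve^w$ and the
stated expressions for $x$ and $y$. In the coordinates $(t,\delta)$,
equation (\ref{eq:F}) becomes $t\partial_tF_0=2v+(\delta-1)t$, and we
have $t\partial_tv=v/(1+v)$. Hence $F_0=v^2+2v+(\delta-1)t$, because
both sides vanish at $t=0$.

In the bicolored case $p_1=v$ and $p_2=w$. The series $u_i=t_i-q_i$
satisfy $u_1e^{-u_2}=ve^{-w}$ and $u_2e^{-u_1}=we^{-v}$, so
$(u_1,u_2)=(v,w)$ by formal inversion. Thus $t_1=ve^w$ and $t_2=we^v$,
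which gives $x$ and $y$. In the coordinates $(t_1,t_2)$, the equations
(\ref{eq:B}) say that
$$dB_0=(2v-t_1)\frac{dt_1}{t_1}+(2w-t_2)\frac{dt_2}{t_2}
=d\bigl(2(v+w+vw)-t_1-t_2\bigr),$$
and the formula follows.

\textit{ii)} Suppose that $F_\lambda$ satisfies an algebraic
differential equation. Let $\mathcal K_r$ be the field generated over
$\C$ by $x,y,t,p,e^{-p},v,w$ and the derivatives of $F_\lambda$ of order
at most $r$. By Lemma \ref{lem:pde}\,\textit{i)}, its transcendence
degree is $O(r)$.

The first derivatives of $t$ are rational in $x$ and $t$. When we
differentiate (\ref{eq:F}), the derivative of $p$ appears with the
nonzero factor $1-te^{-p}$. So the first derivatives of $p$ lie in
$\mathcal K_2$, and then so do those of $e^{-p}$, $v$ and $w$. Hence
$\partial_x$ and $\partial_y$ map $\mathcal K_r$ into $\mathcal K_{r+1}$
for $r\geq2$.

The pair $(v,w)$ equals $(x,y)$ up to terms of higher order, so it is a
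system of formal coordinates. The derivations $\partial_v$ and
$\partial_w$ are combinations of $\partial_x$ and $\partial_y$ with
coefficients in $\mathcal K_2$. As $p=P(v,w)$, the $(r+1)(r+2)/2$
derivatives of $P$ of order at most $r$, evaluated at $(v,w)$, all lie
in $\mathcal K_{r+2}$. For large $r$ they are therefore algebraically
dependent. So $P$ satisfies an algebraic differential equation, and
Lemma \ref{lem:pde}\,\textit{ii)} contradicts Lemma \ref{lem:prime}.

For $B_\lambda$, use the generators $x,y,t_i,p_i,e^{-p_i},v,w$ and the
derivatives of $B_\lambda$. The first derivatives of $t_1,t_2$ solve
linear systems over $\C(x,y,t_1,t_2)$ with determinant $1-t_1t_2$. By
(\ref{eq:B}), those of $p_1,p_2$ solve linear systems over
$\mathcal K_2$ with determinant $1-t_1t_2e^{-p_1-p_2}$. Both
determinants are nonzero, so the same argument applies to
$p_2=\widetilde P(v,w)$.
\end{proof}

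\begin{rem}\label{rem:ugw}
For small $x,y>0$, choose a labeled tree together with a root, with
probability proportional to
$x^{\mathrm{inner}(T)}y^{\mathrm{leaves}(T)}/|T|!$. This is a unimodular
Galton--Watson tree, whose degree law is Poisson except for the weight
of degree $1$. The expected spectral measure at the root has the atom
$$\frac{F_\lambda(x,y)}{t+(y-x)(t+y-x)}$$
at $\lambda$. All derivatives of the denominator lie in $\C(x,y,t)$. By
Lemma \ref{lem:pde}\,\textit{i)} and Theorem \ref{theo:two}, the atom at
a nonzero tree eigenvalue satisfies no algebraic differential equation
in $x$ and $y$. So already in this family of two parameters, the formula
of \cite{bls} for the atom at $0$ has no differentially algebraic
analogue for any other atom.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $f$ be $F_\lambda$ or $B_\lambda$, and suppose that $f(x,\theta x)$
satisfies an algebraic differential equation, written with $D=x\,d/dx$.
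The coefficients of the equation solve a linear system over
$\Q(\theta)$, so they can be chosen in $\Q[\theta]$. Since $\theta$ is
transcendental, the equation remains true when $\theta$ is an
indeterminate. Replace $\theta$ by $y/x$ and $D$ by
$x\partial_x+y\partial_y$. The powers of this operator are linearly
independent over $\C(x,y)$, so we obtain a nontrivial equation for $f$.
This contradicts Theorem \ref{theo:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:one}]
Suppose that $\lambda$ meets the hypotheses of Lemma \ref{lem:small} and
that $H_\lambda$ satisfies an algebraic differential equation. Let $c$
be the size of a large tree given by that lemma. By Lemma \ref{lem:div},
for every prime $\ell$ with $2^c\leq\ell\leq\lambda\gamma^c$, the
integer $e_c(\ell)$ is positive and divisible by $\ell$.

The condition $\nu_T(k)<\nu_T(\infty)$ depends only on the isomorphism
class of $T$, and as $k$ grows it switches at most once. By Otter's
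theorem \cite{ott}, the number of unlabeled rooted trees on $c$ vertices
is $O(3^c)$. So the function $e_c$ takes only $O(3^c)$ values. Each
positive value is at most $c^{c-1}$, and hence has at most $\log_2c$
prime factors that are $\geq2^c$. The interval
$[2^c,\lambda\gamma^c]$ thus contains $O(3^c\log c)$ primes. As
$\gamma>3$, this contradicts the prime number theorem.

We now check the hypotheses of Lemma \ref{lem:small}. In case
\textit{i)}, take $\Phi_0$ empty, so that $g=1$ and $\tau=\lambda$. In
case \textit{ii)}, take a single vertex. Then $g=2$, and
$\tau^2=\lambda^2+\lambda^{-2}-2$ is a rational integer, at least
$1152>27^2+3$.

For \textit{iii)}, fix a tree eigenvalue $\mu>0$ and a tree $T$ that is
prime for $\mu$. Take $\Phi_0=\{T\}$. If $\lambda\neq\mu$ is close
enough to $\mu$, then $T$ is regular for $\lambda$, and
$\tau=\lambda-G_T(\lambda)$ satisfies $\tau^2\geq27^{|T|+1}+3$, because
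$G_T$ has a pole at $\mu$. This punctured neighborhood of $\mu$ contains
infinitely many $\lambda\in\mathbb Z[\sqrt2]$. They are tree eigenvalues
by \cite{salez1}, and their conjugates $\lambda'$ are unbounded. When
$|\lambda'|$ is large, the conjugate $(\lambda'-G_T(\lambda'))^2$ of
$\tau^2$ exceeds $4$. So suitable $\lambda$ accumulate at every $\mu$,
and the $\mu$ are dense in $(0,\infty)$.
\end{proof}

\appendix

\section{Examples.}\label{app}

\begin{exam}
The coefficient of $x$ in $F_0$ comes from the single vertex and from
the stars with $k\geq2$ leaves, whose kernel has dimension $k-1$. It
equals $2+(y-1)e^y$. Theorem \ref{theo:two}\,\textit{i)} gives the same
result, since $v=x+O(x^2)$ and $w=y+O(x)$.
\end{exam}

\begin{exam}
For $\lambda=1$, the forest $\Lambda$ can be a single vertex. In the
tree $[\Phi_3]$ of Lemma \ref{lem:prime}, the root is adjacent to two
leaves and to the centers of three stars, with $3$, $4$ and $7$ leaves.
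An eigenvector takes the value $6$ on the root and its two leaves, and
the values $-3$, $-2$ and $-1$ on the three stars. The tree $[\Phi_7]$
has only $8$ inner vertices, but more than $10^{13}$ leaves.
\end{exam}

\begin{exam}
For $\lambda=6$ and $\Phi_0$ empty, we have $\xi=3-2\sqrt2$ in Lemma
\ref{lem:small}. Two cheap maps are enough here, because
$f(s)=s+4/(1-s)$ satisfies $f(\xi)=5$. The resulting tree consists of
two paths of length $L$ and a bounded number of other vertices. Its
value is of order $(3+2\sqrt2)^{-2L}$, so any $\gamma$ between $3$ and
$3+2\sqrt2$ will do.
\end{exam}

\end{document}
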